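# Data Splitting Without Smoothness: A Study of Generic Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract—A discrimination rule trained on $n$ observations is picked from a class by counting errors on $m$ further observations. The choice is asymptotically optimal if its expected excess over the Bayes error, divided by that of the best rule in the class, tends to one. Devroye suggested that this should hold widely with $m$ much smaller than $n$. We prove results of this kind without smoothness assumptions, for problems in which the two classes overlap at the decision threshold. If the observations have any density on $R^d$, $d\ge3$, then for almost every overlapping regression function the choice among all nearest neighbor rules, or among all spherical window rules, is asymptotically optimal with $m=\lceil n^\alpha\rceil$, $6/(d+4)<\alpha<1$. "Almost every" refers to Lebesgue measure on a finite-dimensional space of analytic perturbations of an arbitrary measurable function. The main step is a lower bound for the error of the best rule in the class. Under random Hölder perturbations of order below the dimension, asymptotic optimality with $m=o(n)$ extends to every class with polynomial shatter coefficients. For the nearest neighbor class, no method is asymptotically optimal for all overlapping distributions with a density.**

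**Index Terms—Asymptotic optimality, data splitting, individual lower bound, kernel rule, nearest neighbor rule, prevalence, probability of error.**

## I. Introduction

Devroye [4] showed that selecting a rule by means of a testing sequence costs little in absolute terms. He also asked whether the cost is negligible relative to the excess error of the best available rule. For kernel rules he considered this plausible for large families of distributions, even with $m=n^{1-\epsilon}$, while warning that it could not be asserted for all densities [4, Section VI-G]. A proof requires a lower bound for the best rule at the actual distribution, and he remarked on the absence of such bounds [4, Section VI-L]. This paper supplies them.

Let $(X,Y),(X_1,Y_1),\dots,(X_{n+m},Y_{n+m})$ be iid in $R^d\times\{-1,1\}$. Write $\mu$ for the law of $X$ and $\theta(x)=E(Y\mid X=x)$. If $\phi^*$ is a Bayes rule, the excess error of a classifier $\phi$ is
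$$\mathcal E(\phi)=L(\phi)-L_{\rm Bayes}=\int|\theta|\,I_{[\phi\ne\phi^*]}\,d\mu .$$
The first $n$ pairs define a class $\boldsymbol D_n$ of classifiers. The *automatic rule* $\psi$ is any member of $\boldsymbol D_n$ with the fewest errors on the other $m$ pairs. Put $\mathcal E_n^*=\inf_{\phi\in\boldsymbol D_n}\mathcal E(\phi)$. Following [4], $\psi$ is *asymptotically optimal* if
$$E\,\mathcal E(\psi)\big/E\,\mathcal E_n^*\to1 .$$
The infimum is inside the expectation, so the competitor knows both the distribution and the training sequence.

Let $S(n,j)$ be the largest number of ways in which $\boldsymbol D_n$ can label $j$ points, over all training sequences. The classes have *order $b$* if $S(n,j)\le(2nj)^b$ for all $n,j$. We assume the usual measurability of suprema and infima over classes. Three more definitions are needed.

*Dimension:* We say that $\mu$ has dimension at least $s$ if $\sup_{t>0}t^{-s}\mu(B(x,t))<\infty$ for $\mu$-almost all $x$, where $B(x,t)$ is the open ball. By Lebesgue's differentiation theorem, every density qualifies with $s=d$.

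*Overlap:* We call $\theta$ overlapping if
$$\limsup_{t\downarrow0}\ t^{-1}\mu(|\theta|\le t)>0 .$$
This concerns only the law of the real variable $\theta(X)$. It holds, for example, if on some ball $X$ has a density bounded away from zero and $\theta$ is Lipschitz and takes both signs. It excludes separated classes, for which the best rule can converge exponentially fast.

*Almost every:* Put $w(x)=e^{-|x|^2}$; if $\mu$ has bounded support, $w\equiv1$ may be used instead. Let $\mathcal P_r$ be the finite-dimensional space of functions $c+wP$, with $c$ a constant and $P$ a polynomial of degree at most $r$. We equip it with a Euclidean norm. For fixed $\mu$, a property holds for *$\mathcal P_r$-almost every* $\theta$ if, for every bounded measurable $\theta_0$, the set
$$\{q\in\mathcal P_r:\ |\theta_0+q|\le1\ \mu\text{-a.e., and the property fails for }\theta_0+q\}$$
has Lebesgue measure zero. This is prevalence with a finite-dimensional probe [13]. We write $\theta_q=\theta_0+q$. Since the perturbations are analytic, they neither smooth a rough function nor roughen a smooth one.

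Our results are as follows.

1) If $\mu$ has dimension at least $s>1$, then for almost every overlapping $\theta$ even the best member of a polynomial class of local majority rules has excess error above $n^{-a}$, for any fixed $a>4/(s+4)$ (Theorem 1). Asymptotic optimality with $m=o(n)$ follows when $s>2$.

2) For densities in dimension $d\ge3$, the same conclusions hold for nearest neighbor and spherical window rules with no restriction on the smoothing parameter. The automatic rule then also matches the best deterministic parameter used on all $n+m$ observations (Theorem 2).

3) For arbitrary classes of finite order, asymptotic optimality with $m=o(n)$ holds almost surely for overlapping $\theta$ under a random Hölder perturbation of order $\beta<s$ (Theorem 3).

4) For the nearest neighbor class, no method can remove the exceptional set (Theorem 4).

The model for these results comes from density estimation. Stone [20] obtained asymptotic optimality of cross validation in $L_2$ for bounded densities. Devroye and Lugosi [5] obtained a bounded ratio in $L_1$ for all densities, a setting in which a universal lower bound is available [6].

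For classification, the closest work that we know is that of Hall and Kang [10], Hall, Park, and Samworth [11], and Samworth [19]. They expand the expected error under differentiability assumptions on the densities and regularity assumptions on the Bayes boundary, and they propose ways of choosing the parameter. The exponent $4/(d+4)$ is familiar from that work. Here the boundary need not be a surface, no expansion need exist, and the parameter may depend on the training labels.

Minimax lower bounds [2] and individual lower bounds [1] assert that a difficult distribution exists, whereas we need a bound at almost every distribution and at all large $n$. Prevalence has been used to study rates of function estimation in Besov spaces by Fraysse [8]. The upper bound that we use is known, and is recalled first.

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$.

## II. The Cost of Selection

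Condition (1) below is the margin condition of Mammen and Tsybakov [17]. It is known that data splitting adapts to it; see [18, Section 8.5] and [16]. We include a proof of the version that we need.

*Lemma 1:* Let the classes have order $b$, and suppose that for some $A<\infty$,
$$\mu(|\theta|\le t)\le At\qquad(t>0).\tag{1}$$
If $m\ge n^\alpha$ and $P(\mathcal E_n^*\ge n^{-a})\to1$ for some $0<a<2\alpha/3$, then $\psi$ is asymptotically optimal.

*Proof of Lemma 1:* Condition on the training sequence, and let $\hat P$ be the empirical measure of the testing sequence. For a class of events with shatter coefficient at most $N$ on $2m$ points, the relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1] bound each of
$$P\Big(\sup\frac{P-\hat P}{\sqrt P}>\epsilon\Big),\qquad P\Big(\sup\frac{\hat P-P}{\sqrt{\hat P}}>\epsilon\Big)$$
by $4Ne^{-m\epsilon^2/4}$. Apply this to the events "$\phi$ errs and $\phi^*$ does not" and "$\phi^*$ errs and $\phi$ does not," with
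$$\epsilon^2=u=\frac4m\log\big(16mS(n,2m)\big).$$
With probability at least $1-1/m$, all these events satisfy $|\sqrt{\hat P}-\sqrt P|\le\sqrt u$, and hence $|\hat P-P|\le2\sqrt{uP}+u$.

By (1), $\mu(\phi\ne\phi^*)\le\inf_t\,(At+\mathcal E(\phi)/t)=2\sqrt{A\mathcal E(\phi)}$. Thus, for any fixed $\gamma\in(0,1)$, the difference between the empirical errors of $\phi$ and $\phi^*$ deviates from $\mathcal E(\phi)$ by at most
$$4\sqrt u\,(A\mathcal E(\phi))^{1/4}+2u\le\gamma\mathcal E(\phi)+C_\gamma(u^{2/3}+u).$$
Consequently,
$$(1-\gamma)E\,\mathcal E(\psi)\le(1+\gamma)E\,\mathcal E_n^*+2C_\gamma(u^{2/3}+u)+1/m .$$
Since $u=O(n^{-\alpha}\log n)$, the remainder is $o(n^{-a})=o(E\,\mathcal E_n^*)$. Let $\gamma\downarrow0$, and recall that $\mathcal E(\psi)\ge\mathcal E_n^*$. ■

The next lemma is a packing argument of Dudley [7].

*Lemma 2:* Suppose that a family of maps on $R^d$ has at most $(2nj)^b$ restrictions to any $j$ points. If $n\ge n_0(b)$, it has a subfamily of at most $n^{3b}$ maps, called a *net*, such that each map agrees with a member of the net outside a set of $\mu$-measure at most $1/n$.

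*Proof of Lemma 2:* Take $N\ge2$ maps that differ pairwise on sets of measure greater than $1/n$. With positive probability, $\lceil2n\log N\rceil$ independent points from $\mu$ distinguish all pairs. Hence $N\le(6n^2\log N)^b$, which forces $N\le n^{3b}$ for large $n$. A maximal such family is a net. ■

## III. The Bayes Boundary of a Measurable Function

We need a substitute for surface measure on $\{\theta=0\}$, and we use an occupation density [9]. Let $\mu$ have dimension at least $s>0$. The compact sets
$$K_M=\{x\in\operatorname{supp}\mu:\ |x|\le M,\ \ \mu(B(x,t))\le Mt^s\text{ for all }t>0\},\qquad M=1,2,\dots,$$
satisfy $\mu(K_M)\uparrow1$.

*Lemma 3:* Let $\theta_0$ be bounded and measurable. For almost every real $c$, the function $\theta=\theta_0+c$ has the following properties.

1) Condition (1) holds, and $\operatorname{ess\,sup}|\theta|\ne1$.

2) For every $M$, the restrictions of $t^{-1}\mu$ to $K_M\cap\{0<\theta\le t\}$ and to $K_M\cap\{0<-\theta\le t\}$ converge weakly, as $t\downarrow0$, to the same finite measure $\ell_M$ on $K_M$.

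3) If $\theta$ is overlapping, then $\ell_M\neq0$ for all large $M$.

*Proof of Lemma 3:* For bounded $f\ge0$, the function $F_f(y)=\int fI_{[\theta_0\le y]}d\mu$ is monotone. It therefore has a finite derivative at $-c$ for almost every $c$, and $\int F_f'\le\int f\,d\mu$.

Taking $f=1$ gives (1). At most two values of $c$ give $\operatorname{ess\,sup}|\theta|=1$. For 2), let $f$ run through $I_{K_M}$ and a countable dense family of nonnegative continuous functions on $K_M$, extended by zero. For 3), take $f=1-I_{K_M}$. The corresponding derivatives decrease with $M$ and their integrals tend to zero, so they tend to zero almost everywhere. It follows that $\mu(|\theta|\le t)/(2t)\to\lim_M\ell_M(K_M)$. ■

Since $\mathcal P_r$ contains the constants, Fubini's theorem gives these properties for $\theta_q$ for almost every $q$. We denote the limit measure by $\ell_{M,q}$. The next lemma transfers statements about two fixed points to two points of the boundary. Its proof uses the energy method of Kaufman [14].

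*Lemma 4:* Let $s>1$ and $r\ge1$, and let $Z\subset\mathcal P_r\times K_M^2$ be closed. Suppose that for $\mu\times\mu$-almost every $(x,x')\in K_M^2$, the set
$$\{q:\ \theta_q(x)=\theta_q(x')=0,\ (q,x,x')\in Z\}$$
is null in the affine space $\{q:\theta_q(x)=\theta_q(x')=0\}$. Then for almost every $q$, the section $Z_q$ is null for $\ell_{M,q}\times\ell_{M,q}$. In particular, $\ell_{M,q}$ has no atoms for almost every $q$.

*Proof of Lemma 4:* Fix a closed ball $Q\subset\mathcal P_r$. For distinct $x,x'\in K_M$, let $N$ be the kernel of $q\mapsto(q(x),q(x'))$. Let $e$ be the unit vector from $x$ toward $x'$. The functions $w(y)$ and $w(y)\langle y-x,e\rangle$ have bounded norms, and their values at $x,x'$ form a matrix with determinant at least $c|x-x'|$. Hence
$$\text{area}\,\{q\in N^\perp:\ |\theta_q(x)|\le t,\ |\theta_q(x')|\le t\}\le Ct^2/|x-x'|.\tag{2}$$
Let $A_\epsilon(x,x')$ be the volume of the orthogonal projection onto $N$ of the compact set
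$$\{q\in Q:\ |\theta_q(x)|\le\epsilon,\ |\theta_q(x')|\le\epsilon,\ \operatorname{dist}((q,x,x'),Z)\le\epsilon\}.$$
These volumes are uniformly bounded. By compactness and the hypothesis, they decrease to zero as $\epsilon\downarrow0$ for almost every pair.

Apply the weak convergence in Lemma 3 to the sections of the open $\epsilon$-neighborhood of $Z$. Fatou's lemma, Fubini's theorem, and (2) then give
$$\int_Q(\ell_{M,q}\times\ell_{M,q})(Z_q)\,dq\le C\iint_{K_M^2}\frac{A_\epsilon(x,x')}{|x-x'|}\,\mu(dx)\mu(dx').$$
The function $1/|x-x'|$ is integrable on $K_M^2$ because $s>1$. So the right side tends to zero with $\epsilon$. For the last assertion, take $Z=\{x=x'\}$. ■

## IV. Local Majority Rules

A *majority rule* assigns to each $x$ a set of voters $I(x)\subset\{1,\dots,n\}$, depending on $X_1,\dots,X_n$ but not on the labels. It decides $+1$ if $\sum_{i\in I(x)}Y_i\ge0$, and $-1$ otherwise. A *majority class of order $b$* is a class of such rules that produces at most $(2nj)^b$ different sequences $(I(x_1),\dots,I(x_j))$ on any $j$ points. It then has order $b$ in the sense of Section I.

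Given $X_1,\dots,X_n$, a rule is *$(K,\rho)$-local* if $|X_i-x|\le\rho$ whenever $x\in K$ and $i\in I(x)$.

*Theorem 1—Lower Bound:* Let $\mu$ have dimension at least $s>1$, let the $\boldsymbol D_n$ be majority classes of order $b$, and let $4/(s+4)<a<1$. There is an integer $r_0=r_0(s,a,b)$ such that the following holds for $r\ge r_0$. For $\mathcal P_r$-almost every overlapping $\theta$, there are a compact $K\subset\operatorname{supp}\mu$ and a $\rho>0$ with
$$P\big(\text{some }(K,\rho)\text{-local rule in }\boldsymbol D_n\text{ has }\mathcal E\le n^{-a}\big)\to0 .$$

The idea is to perturb $\theta$ at many places on the boundary. If the decisions of a rule do not respond, the rule can be accurate only for a thin set of perturbations. If they do respond, its average votes must be nearly zero where $\theta$ is nearly zero. This too is rare, because positive averaging cannot reproduce the function $|y-x|^2$, an observation that goes back to Korovkin [15]. We need one elementary volume bound.

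*Lemma 5:* Let $\Lambda:\mathcal P_r\to R^j$ be affine, and let $Q\subset\mathcal P_r$ be a ball. Suppose that the linear part of $\Lambda$ maps $v_1,\dots,v_j$, each of norm at most $A$, to vectors whose determinant has modulus at least $\beta>0$. Then
$$\operatorname{vol}\{q\in Q:\Lambda q\in H\}\le C\operatorname{vol}(H)/\beta,$$
where $C$ depends only on $Q$, $A$, and $j$.

*Proof of Lemma 5:* Translate the set on the left by $-\sum t_iv_i$, $t\in[0,1]^j$. The translates have equal volumes and lie in a fixed ball. Each point of that ball belongs to the translate for a set of $t$'s of volume at most $\operatorname{vol}(H)/\beta$. Integrate over $t$. ■

*Proof of Theorem 1:* Choose $\kappa\in(4/(s+4),a)$, and then $\gamma>0$ so small that
$$\kappa+6\gamma<a,\qquad \kappa/2-2(1-\kappa)/s>2\gamma .$$
Put
$$k_0=n^\kappa,\quad \sigma=(k_0/n)^{1/s},\quad \zeta=k_0^{-1/2}\log n,\quad \Delta=k_0^{-1/2}n^{-2\gamma},\quad \delta=\Delta n^{-\gamma}.$$
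For large $n$,
$$\Delta\sqrt{k_0}=n^{-2\gamma},\qquad \zeta/\sigma^2\le n^{-2\gamma},\qquad n^{-a}+1/n\le\delta^2.\tag{3}$$
Choose an integer $p$ with $\gamma p\ge3b+2$, let $r_0=4p$, and fix $\theta_0$.

*Step 1: A countable reduction.* Consider a $q$ for which $|\theta_q|\le1$ and $\theta_q$ is overlapping. Outside a null set of such $q$, Lemmas 3 and 4 give an $M$ for which $\ell_{M,q}$ is nonzero and has no atoms. Put $K=K_M$, and pick $2p$ distinct points in the support of $\ell_{M,q}$.

By Lagrange interpolation and continuity, there are open balls $B_1,\dots,B_{2p}$ of a common radius $\rho$ containing these points, and functions $u_i=wP_i$ with $\deg P_i<2p$, with two properties. The concentric balls $B_i'$ of radius $2\rho$ are at distance at least $\rho$ from one another, and
$$|u_i-I_{[i=j]}|\le1/(4p)\quad\text{on }B_j'.\tag{4}$$
The centers, the radius, and the coefficients can all be taken rational. By Lemma 3, there is an integer $A$ such that $\|q\|\le A$, $|\theta_q|\le1-1/A$ almost everywhere, and, for both signs and all $i$,
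$$\mu\big(K\cap B_i\cap\{t/2<\pm\theta_q\le t\}\big)\ge t/A\qquad(t\in(0,1/A]\text{ rational}).\tag{5}$$

There are only countably many choices of $M$, $A$, the $B_i$, and the $u_i$. Fix one, and let $G$ be the set of all $q$ satisfying these three conditions involving $A$. It suffices to prove the conclusion for almost every $q\in G$. By separability of $G$, the bound $|\theta_q|\le1-1/A$ holds for all $q\in G$ outside a single $\mu$-null set.

*Step 2: The observations.* For a small constant $c_1$, with probability $1-O(n^{-2})$,
$$\text{each ball }B(x,c_1\sigma),\ x\in K,\text{ contains at most }k_0/2\text{ of the }X_i.\tag{6}$$
To see this, cover $K$ by polynomially many such balls centered in $K$. Their doubles have measure at most $M(2c_1\sigma)^s\le k_0/(4n)$, and Chernoff's bound applies.

Fix $X_1,\dots,X_n$ satisfying (6), and fix one $(K,\rho)$-local rule. Generate the labels for all $q$ at once: take independent $U_i$ uniform on $[-1,1]$, and put $Y_i=1$ exactly when $U_i\le\theta_q(X_i)$. Let $\phi_q$ be the resulting classifier, and $\mathcal E_q$ its excess error under $\theta_q$. We will show that, uniformly over the rule and the observations,
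$$E\operatorname{vol}\{q\in G:\mathcal E_q\le\delta^2\}\le Cn^{-\gamma p}.\tag{7}$$

Call $x$ *pivotal at $q$* if $\phi_{q-\Delta}(x)\ne\phi_{q+\Delta}(x)$. If $x$ is not pivotal, monotonicity gives $\phi_{q'}(x)=\phi_q(x)$ whenever $|q'-q|\le\Delta$ on the support of $\mu$. Call the index $i$ *active at $q$* if
$$\mu\{x\in K\cap B_i:\ |\theta_q(x)|\le\Delta,\ x\text{ is pivotal at }q\}>\delta .$$
At each $q$, either $p$ indices are active or $p$ are inactive. The number of index sets is a constant, so we may treat each case with the indices $1,\dots,p$.

*Step 3: Inactive indices.* Let $G_0$ be the set of $q\in G$ at which $1,\dots,p$ are inactive and $\mathcal E_q\le\delta^2$. Suppose that $q,q'\in G_0$ and $q'-q=\sum_{i\le p}t_iu_i$. Put $\tau=\max|t_i|$, and assume $0<\tau\le c_2\Delta$, where $c_2\le1$ is small enough to ensure $|q'-q|\le\Delta$ on the support of $\mu$.

Exchanging $q$ and $q'$ if necessary, we have $t_j=\tau$ for some $j$. By (4), $q'-q\ge3\tau/4$ on $B_j$. Use (5) with a rational $t\in[\tau/4,\tau/2]$. This gives a subset of $K\cap B_j$, of measure at least $\tau/(4A)$, on which
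$$-\tau/2\le\theta_q<-\tau/8,\qquad \theta_{q'}\ge\tau/4 .$$
Since $j$ is inactive, $\phi_q=\phi_{q'}$ on all of this subset except a part of measure at most $\delta$. Where they agree, one of the two differs from its Bayes rule. Therefore
$$2\delta^2\ge\mathcal E_q+\mathcal E_{q'}\ge\frac\tau8\Big(\frac\tau{4A}-\delta\Big),$$
and so $\tau\le C\delta$.

Now partition any affine space parallel to $u_1,\dots,u_p$ into cubes of side $c_2\Delta$. The bounded set $G_0$ meets $O(\Delta^{-p})$ of them, each in a set of diameter $O(\delta)$. By Fubini's theorem,
$$\operatorname{vol}(G_0)\le C(\delta/\Delta)^p=Cn^{-\gamma p}.$$

*Step 4: Active indices.* For $q\in G$, let $\pi_q(x)$ be the probability that $x$ is pivotal. By monotonicity,
$$\pi_q(x)=P(\phi_{q+\Delta}(x)=1)-P(\phi_{q-\Delta}(x)=1).$$
Pinsker's inequality, applied to the labels of the voters, gives $\pi_q(x)\le C\Delta\sqrt{|I(x)|}$.

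When $|I(x)|>k_0$, let $V_q(x)$ be the average of $\theta_q(X_i)$ over $i\in I(x)$. If $|V_q(x)|>2\zeta$, Hoeffding's inequality [12] gives $\pi_q(x)\le e^{-(\log n)^2/2}$. In all cases, by (3),
$$\pi_q(x)\le Cn^{-2\gamma}+I_{[\,|I(x)|>k_0,\ |V_q(x)|\le2\zeta\,]}.\tag{8}$$

Fix $x_i\in K\cap B_i$ for $i\le p$, and let $J$ be any set of indices $j\le p$ with $|I(x_j)|>k_0$. We claim that
$$\operatorname{vol}\{q\in G:\ |\theta_q(x_i)|\le\Delta\ (i\le p),\ \ |V_q(x_j)|\le2\zeta\ (j\in J)\}\le C\Delta^p(\zeta/\sigma^2)^{|J|}.\tag{9}$$
Put $\omega(y)=\prod_{i\le p}|y-x_i|^2$. Apply Lemma 5 to the $p+|J|$ affine functions in (9), with the directions $u_i$ $(i\le p)$ and $\omega u_j$ $(j\in J)$. These lie in $\mathcal P_r$ and have bounded norms.

The matrix is block triangular because $\omega$ vanishes at every $x_i$. By (4), its first diagonal block differs from the identity by at most $1/(4p)$ in each entry, so its determinant has modulus at least $(3/4)^p$. Since the voters of $x_j$ lie in $B_j'$ and $\omega\ge0$, the same is true of the second block after its $j$th row is divided by the average of $\omega$ over these voters. By (6), at least half of them are at distance at least $c_1\sigma$ from $x_j$. That average is therefore at least $\rho^{2p-2}c_1^2\sigma^2/2$. This proves (9).

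The voter sets of $x_1,\dots,x_p$ are disjoint, so these points are pivotal independently. Multiply the bounds (8), expand the product, and use (9) and (3). This gives
$$\int_G\ \prod_{i\le p}I_{[|\theta_q(x_i)|\le\Delta]}\,\pi_q(x_i)\ dq\le C(\Delta n^{-2\gamma})^p .$$
Integrate each $x_i$ over $K\cap B_i$ with respect to $\mu$. By Markov's inequality,
$$E\operatorname{vol}\{q\in G:\ 1,\dots,p\text{ are active}\}\le C(\Delta n^{-2\gamma}/\delta)^p=Cn^{-\gamma p}.$$
Together with Step 3, this proves (7).

*Step 5: The whole class.* Given the observations, apply Lemma 2 to the maps $x\mapsto I(x)$ of the $(K,\rho)$-local rules. The net does not depend on $q$ or on the labels. If a local rule has excess error at most $n^{-a}$, then by (3) some member of the net has excess error at most $\delta^2$.

Let $p_n(q)$ be the probability in the statement of the theorem. By (6) and (7),
$$\int_Gp_n(q)\,dq\le Cn^{-2}+Cn^{3b-\gamma p}\le Cn^{-2}.$$
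Hence $\sum_np_n(q)<\infty$ for almost every $q\in G$. ■

Call a sequence of majority classes *local* if, for every compact $K\subset\operatorname{supp}\mu$ and every $\rho>0$, all its rules are $(K,\rho)$-local with probability tending to one.

*Corollary 1—Asymptotic Optimality:* Let $\mu$ have dimension at least $s>2$, let the $\boldsymbol D_n$ be local majority classes of order $b$, and let $m\ge n^\alpha$ with $6/(s+4)<\alpha<1$. For $r$ large enough, depending only on $s,\alpha,b$, the automatic rule is asymptotically optimal for $\mathcal P_r$-almost every overlapping $\theta$.

*Proof of Corollary 1:* Choose $a$ between $4/(s+4)$ and $2\alpha/3$, and combine Theorem 1 with Lemmas 1 and 3. ■

*Remark 1—Examples:* Let $k_n=o(n)$ and $h_n\to0$, however slowly. The corollary covers the $k$-NN rules with $k\le k_n$, the rectangular windows with $d$ separate side lengths at most $h_n$, and any polynomial number of histograms with label-independent cells of diameter at most $h_n$. It also covers unions of these classes. The measure $\mu$ may be singular. ■

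## V. Unrestricted Smoothing Parameters

It is argued in [4] that no value of the smoothing parameter should be ruled out in advance. We now remove the locality condition for two classes of order 1. The first consists of the Euclidean $k$-NN rules, $1\le k\le n$. The second consists of the window rules $I(x)=\{i:|X_i-x|\le h\}$, $h>0$.

*Theorem 2:* Let $X$ have any density on $R^d$, $d\ge3$, and let $\boldsymbol D_n$ be either of these classes. Let $m=\lceil n^\alpha\rceil$ with $6/(d+4)<\alpha<1$, and let $4/(d+4)<a<2\alpha/3$. For $r$ large enough, depending only on $d$ and $a$, the following hold for $\mathcal P_r$-almost every overlapping $\theta$.

1) $P(\mathcal E_n^*\ge n^{-a})\to1$.

2) The automatic rule is asymptotically optimal.

3) If $R_{n+m}$ is the infimum, over deterministic $k$ or $h$, of the expected excess error of the rule trained on all $n+m$ pairs, then
$$\limsup_{n\to\infty}E\,\mathcal E(\psi)/R_{n+m}\le1 .$$

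### A. Large Neighborhoods

We treat the two classes together. For $0<\tau<1$, let $B_\tau(x)$ be the smallest closed ball about $x$ of $\mu$-measure $\tau$ in the nearest neighbor case, and the ball of radius $\tau/(1-\tau)$ in the window case. Put $B_1(x)=R^d$ and
$$W_q(x,\tau)=\int_{B_\tau(x)}\theta_q\,d\mu .$$
The radius is 1-Lipschitz in $x$, and $|X-x|$ has a continuous distribution function. It follows that $W$ is jointly continuous in $(q,x,\tau)$.

*Lemma 6:* Let $r\ge6$. For almost every $q$ with $\ell_{M,q}\ne0$, there is no $\tau\in(0,1]$ for which $W_q(\cdot,\tau)$ vanishes on the whole support of $\ell_{M,q}$.

*Proof of Lemma 6:* Fix a rational $\tau_0\in(0,1)$. It suffices to verify the hypothesis of Lemma 4 for the closed set
$$Z=\{(q,x,x'):\ W_q(x,\tau)=W_q(x',\tau)=0\text{ for some }\tau\in[\tau_0,1]\}.$$
Fix distinct $x,x'\in K_M$, write $B=B_\tau(x)$ and $B'=B_\tau(x')$, and put $\omega(y)=w(y)|y-x|^2|y-x'|^2$. If $v$ is a polynomial of degree at most 2, adding $v\omega$ to $q$ preserves the conditions $\theta_q(x)=\theta_q(x')=0$.

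First consider the values of $\tau$ with $\mu(B\triangle B')>0$. We claim that the functionals $v\mapsto\int_Bv\omega\,d\mu$ and $v\mapsto\int_{B'}v\omega\,d\mu$ are linearly independent. Both are positive at $v=1$, so dependence would give a $\lambda>0$ with
$$\int(I_B-\lambda I_{B'})\,v\omega\,d\mu=0\quad\text{for all }v.$$
Let $v_B(y)$ be the squared radius of $B$ minus $|y-x|^2$, and define $v_{B'}$ likewise. The integral is strictly positive for $v=v_B$ if $\lambda<1$, for $v=-v_{B'}$ if $\lambda>1$, and for $v=v_B-v_{B'}$ if $\lambda=1$. This proves the claim.

These values of $\tau$ can therefore be covered by countably many compact intervals, on each of which two fixed directions $v_1\omega,v_2\omega$ give an invertible $2\times2$ system. In any plane parallel to these directions, the equations $W_q(x,\tau)=W_q(x',\tau)=0$ determine $q$ as a function of $\tau$. This function is absolutely continuous because $\mu$ has a density. Its image has finite length and hence zero area. By Fubini's theorem, these values of $\tau$ contribute a null set of $q$.

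Now consider the values of $\tau$ with $\mu(B\triangle B')=0$. On a line $q+t\omega$, the first equation reads
$$t=-\int_B\theta_q\,d\mu\Big/\int_B\omega\,d\mu ,$$
and the right side is a Lipschitz function of $\mu(B)$ for $\tau\ge\tau_0$. So it suffices to show that the masses $\mu(B)$ arising here form a null set.

Let $U$ and $U'$ be the uniform variables obtained by applying to $|X-x|$ and $|X-x'|$ their own distribution functions. The masses lie in the closed set $T$ of those $u$ for which $\{U\le u\}=\{U'\le u\}$ almost surely. Using a countable dense subset of $T$, we see that $U=U'$ almost surely on the event that $U$ is a two-sided limit point of $T$. All but countably many points of $T$ are of this kind. Thus the Lebesgue measure of $T$ is at most $P(U=U')$.

Finally, $(|X-x|,|X-x'|)$ has a joint density, since the map has rank two off the line through $x$ and $x'$. Except for countably many values of $U$, the equation $U'=U$ determines $|X-x'|$ from $|X-x|$. Hence $P(U=U')=0$. ■

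### B. Comparison with Rules That Use All the Data

The corresponding comparison in [4, Remark 5] assumes a regularly varying error. For deterministic parameters in the present two classes, no such assumption is needed.

*Lemma 7:* Let $X$ have a density and $m=\lceil n^\alpha\rceil$, $0<\alpha<1$. Then $E\,\mathcal E_n^*\le(1+o(1))R_{n+m}+O(n^{-2})$.

*Proof of Lemma 7:* Put $N=n+m$ and $\epsilon=m/n$. Given a rule $\phi_N$ with a deterministic parameter, we find a deterministic parameter for $\phi_n$ such that
$$P(\phi_n(x)=y)\le(1+o(1))P(\phi_N(x)=y)+O(n^{-2}),\tag{10}$$
uniformly in $x$, $y$, and the parameter. Integrating (10) with $y=-\phi^*(x)$ against $|\theta|\,d\mu$ proves the lemma. For windows we keep $h$. For nearest neighbors we keep $k$ if $k\le\epsilon^{-1/2}$, and otherwise use $\lfloor kn/N\rfloor$.

Suppose first that $k$, or the expected number of points in the window, is at most $\epsilon^{-1/2}$. Outside an event of probability $O(n^{-2})$, the ball used by $\phi_n$ at $x$ has measure at most $\epsilon^{-1/2}(\log n)^2/n$. Given the training sequence, it then receives no further point with probability $1-o(1)$. This gives (10).

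Otherwise the number $k$ of voters of $\phi_N$ is at least $\epsilon^{-1/2}/2$, except with probability $O(n^{-2})$. Let $S$ be their vote total. Regard the testing sequence as a random subset of the $N$ pairs. Bernstein's inequality, which remains valid without replacement [12], applies to the number of removed voters and to their total. It shows that, with probability $1-O(n^{-2})$, the vote total of $\phi_n$ is within
$$z=C(\sqrt{\epsilon k}+1)\log n$$
of $Sn/N$. Note that $z\log n/\sqrt k\to0$.

Condition on $k$ for windows, and on the distance to neighbor $k+1$, if there is one, for nearest neighbors. Then $S$ is a sum of $k$ iid signs, with mean $\vartheta$ each. By symmetry it remains to check that
$$P(S\le2z)\le(1+o(1))P(S<0)+O(n^{-2}).$$
If $|\vartheta|>\log n/\sqrt k$, this follows from Hoeffding's inequality. Otherwise $|S|\le2\sqrt k\log n$ with probability $1-O(n^{-2})$. In the range $|S|\le3\sqrt k\log n$, consecutive binomial probabilities have ratio $1+O(\log n/\sqrt k)$. A downward shift by the least even integer exceeding $2z$ thus changes each relevant probability by a factor $1+o(1)$, as required. ■

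*Proof of Theorem 2:* Take $\theta=\theta_q$ outside the null sets of Theorem 1 and Lemmas 3 and 6, and let $K,\rho$ be as in Theorem 1. By compactness, $\inf_{x\in K}\mu(B(x,\rho))>0$. The uniform law of large numbers for balls then gives a $\tau_0>0$ such that, with probability tending to one, all rules with $\tau\le\tau_0$ are $(K,\rho)$-local. Here $\tau=k/n$ or $\tau=h/(1+h)$. Theorem 1 takes care of these rules.

Choose $M$ with $\ell_{M,q}\ne0$. For each $\tau\in[\tau_0,1]$, Lemma 6 gives a point $x$ in the support of $\ell_{M,q}$ with $W_q(x,\tau)\ne0$. On a neighborhood $O\times J$ of $(x,\tau)$, the function $W_q$ has constant sign and is bounded away from zero. By Lemma 3, $\theta$ has the opposite sign on a subset of $O$ of positive measure.

By the uniform law of large numbers again, the vote total divided by $n$ differs from $W_q$ by $o(1)$ in probability, uniformly in the parameter and in $x$ outside the null set of distance ties. Finitely many intervals $J$ cover $[\tau_0,1]$. Thus, with probability tending to one, all rules with $\tau\ge\tau_0$ have excess error above a positive constant. This proves 1).

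Part 2) follows from Lemmas 1 and 3. Part 3) follows from 2) and Lemma 7, whose remainder is negligible by 1). ■

## VI. Arbitrary Classes

A series classifier may reproduce polynomials exactly, and a tree may use the labels to shape its cells. Theorem 1 does not apply to such rules. They can be handled by a richer perturbation.

Fix $\beta,\lambda>0$ and a smooth $g$ with $0\le g\le1$, equal to 1 on $[0,1]^d$ and supported in $(-1/2,3/2)^d$. Let
$$\xi(x)=\lambda c_0+\sum_{l\ge1}\Delta_l\sum_{k\in Z^d}c_{l,k}\,g(2^lx-k),\qquad \Delta_l=\lambda l^{-2}2^{-\beta l},$$
with independent coefficients uniform on $[-1,1]$. The Hölder norm of order $\beta$ of $\xi$ is at most $C\lambda$.

*Theorem 3:* Let $\mu$ have dimension at least $s$, let $0<\beta<s$, and let the $\boldsymbol D_n$ be any classes of order $b$. Let $\theta_0$ be any bounded measurable function, and put $\theta=\theta_0+\xi$. Almost surely on the event that $|\theta|\le1$ $\mu$-a.e. and $\theta$ is overlapping, we have
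$$P(\mathcal E_n^*\ge n^{-a}\mid\xi)\to1\qquad\text{for every }a>\frac{2\beta}{2\beta+s},$$
and the automatic rule is asymptotically optimal whenever $m\ge n^\alpha$ with $\alpha>3\beta/(2\beta+s)$. In particular, $m=o(n)$ is possible.

*Proof of Theorem 3:* The second assertion follows from the first by Lemmas 1 and 3. It suffices to prove the first for a fixed rational $a<1$. Choose $\nu$ with $1/(2\beta+s)<\nu<a/(2\beta)$, and put
$$l=\lceil\nu\log_2n\rceil,\qquad \Delta=\Delta_l,\qquad e_l=l^{-2},\qquad C_k=2^{-l}(k+[0,1)^d).$$
Then $n2^{-sl}\Delta^2$ tends to zero as a power of $n$, and $n^{-a}=o(e_l^3\Delta^2)$. By Lemma 3, applied to the constant term, we may fix $M$ and work on the event
$$|\theta|\le1-1/M\ \ \text{a.e.},\qquad \lim_{t\downarrow0}t^{-1}\mu(K_M\cap\{|\theta|\le t\})>1/M.\tag{11}$$

Let $H_l$ be the part of $\{|\theta|\le e_l\Delta_l\}$ lying in cubes of level $l$ with $|c_{l,k}|>1-2e_l$. Integrating first over $c_0$ gives $E\mu(H_l)\le2e_l^2\Delta_l/\lambda$. Since $\sum e_l<\infty$, we have $\mu(H_l)=o(e_l\Delta_l)$ almost surely.

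Divide $Z^d$ into $2^d$ parity classes. Within a class, the functions $g_k(x)=g(2^lx-k)$ have disjoint supports. For a given class, let $\theta^0$ be $\theta$ with the level-$l$ terms of that class deleted. Let $T$ be the set of points of $K_M$ that lie in a cube of the class and satisfy $|\theta^0|\le(1-e_l)\Delta$. On such a cube, $\theta=\theta^0+\Delta c_{l,k}$. Hence, almost surely on (11), for all large $n$ some parity class satisfies
$$\mu(T)\ge\frac{e_l\Delta}{2^dM},\qquad|\theta^0|\le1-\frac1{2M}\ \ \text{a.e.}\tag{12}$$

Fix a parity class and condition on all the other coefficients, assuming (12), which depends only on them. Given the training sequence, the remaining coefficients are independent. The conditional density of $c_{l,k}$ at $t\in[-1,1]$ is proportional to
$$\prod_{i\le n}(1+t\Delta z_{ik}),\qquad z_{ik}=\frac{Y_ig_k(X_i)}{1+Y_i\theta^0(X_i)} .$$
Only polynomially many cubes $C_k$ meet $K_M$. For these, given all the coefficients,
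$$|z_{ik}|\le2M,\qquad|Ez_{ik}|\le C\Delta2^{-sl},\qquad Ez_{ik}^2\le C2^{-sl}.$$
By Bernstein's inequality, with probability $1-O(n^{-2})$ we have $\Delta|\sum_iz_{ik}|+\Delta^2\sum_iz_{ik}^2=o(1)$, uniformly over these cubes. All their conditional densities are then at least $1/4$ on $[-1,1]$.

Fix such a training sequence and a classifier $\phi$. The contributions of the sets $T\cap C_k$ to $\mathcal E(\phi)$ are conditionally independent, and each is at most $C\Delta2^{-sl}$. At a point of $T$, either decision has conditional expected excess loss at least $\frac14\int_0^{e_l}\Delta y\,dy=e_l^2\Delta/8$. By (12), the contributions have total mean at least $ce_l^3\Delta^2$. By Chernoff's bound, their sum is below half its mean with conditional probability at most
$$\exp(-ce_l^3\Delta2^{sl})=\exp\big(-n^{(s-\beta)\nu+o(1)}\big).$$
Sum this bound over a net for $\boldsymbol D_n$ from Lemma 2. It follows that (12) and $\mathcal E_n^*<n^{-a}$ occur together with probability $O(n^{-2})$. Sum over the parity classes and over $n$, and apply Fubini's theorem. ■

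## VII. The Exceptional Set

One might hope that the words "almost every" could be dropped, perhaps by using a better method than data splitting. For the nearest neighbor class this is impossible, even when the classes overlap and (1) holds.

*Theorem 4:* Let $d\ge1$, let $\boldsymbol D_n$ consist of all $k$-NN rules, and let $\psi_n$ be any sequence of rules using at most $2n$ observations. There is a distribution for which $X$ has a bounded density, $|\theta|\le1/2$, the ratio $\mu(|\theta|\le t)/t$ has a finite positive limit as $t\downarrow0$, and
$$E\,\mathcal E(\psi_n)\ge n^{1/4}E\,\mathcal E_n^*\quad\text{for infinitely many }n.$$

*Proof of Theorem 4:* For a rapidly increasing sequence $n_j$, put $a_j=1/\log n_j$ and $\delta_j=n_j^{-1/3}$. Let $\sigma_j\in\{-1,1\}$. Group $j$ consists of four balls of radius $1/10$ centered on the first axis, each carrying a uniform distribution.

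| Ball | Center | Mass | $\theta$ |
|---|---|---|---|
| $A_j'$ | $100dj-6$ | $5a_j$ | $1/2$ |
| $A_j$ | $100dj-4$ | $a_j$ | $1/2$ |
| $H_j$ | $100dj$ | $a_j\delta_j$ | $\sigma_j\delta_j$ |
| $B_j$ | $100dj+5$ | $5a_j$ | $-1/2$ |

The remaining mass is uniform on $[-1,1]^d$, where $\theta(x)=x_1/2$. Let $n_j$ grow so fast that the groups have total mass at most $1/2$, the groups after $j$ have total mass at most $1/n_j$, and every ball before group $j$ has mass at least $5a_j$ and $|\theta|\ge a_j$. The balls $H_j$ contribute $o(t)$ to $\mu(|\theta|\le t)$, so the required limit exists.

Let $n=n_j$. Take $k=\lceil na_j/2\rceil$ if $\sigma_j=1$, and $k=\lceil4na_j\rceil$ otherwise. With probability $1-O(n^{-2})$, the counts in all balls up to group $j$ are within one percent of their means.

On this event, points of earlier balls, of $A_j'$, and of $B_j$ find all their voters in their own ball. Points of $A_j$ find them in $A_j\cup A_j'$. A point of $H_j$ has $o(k)$ voters in $H_j$. If $\sigma_j=1$, the rest are in $A_j$. If $\sigma_j=-1$, about one quarter are in $A_j$ and three quarters in $B_j$. In every case, Hoeffding's inequality shows that the Bayes decision is made with probability $1-O(n^{-2})$.

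For $x$ in the cube, the distance to neighbor $k+1$ is below $1/4$ with probability $1-O(n^{-2})$. Given this distance, the voters are iid uniform on the intersection of a ball with the cube. If $|x_1|\le1/2$, their mean label is $\theta(x)$, by reflection. Otherwise it has the sign of $\theta(x)$ and modulus at least $|\theta(x)|/2$. So the cube contributes at most
$$\int_{[-1,1]^d}|\theta|e^{-k\theta^2/8}d\mu+O(n^{-2})=O(1/k).$$
The later groups contribute at most $1/n$. Thus, uniformly in the signs,
$$E\,\mathcal E_n^*\le C\log n/n\qquad(n=n_j).$$

Changing $\sigma_j$ changes the law of $2n_j$ observations by a Kullback–Leibler divergence of at most $Cn_ja_j\delta_j^3=Ca_j\to0$. Let $f_j(\sigma)\in[0,1]$ be the expected fraction of $H_j$ on which $\psi_{n_j}\ne\sigma_j$. For independent fair signs, the mean of $f_j$ is therefore at least $1/2-o(1)$. By Fatou's lemma, some sequence of signs has $\limsup f_j\ge1/2$. For this sequence and infinitely many $j$,
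$$E\,\mathcal E(\psi_{n_j})\ge a_j\delta_j^2/4=n_j^{-2/3}/(4\log n_j).$$
The ratio of the two errors is then at least $cn_j^{1/3}/(\log n_j)^2$. ■

*Remark 2—Scope:* Theorems 1–3 do not certify any particular distribution. Their exceptional sets depend on $\mu$ and on the classes. The functions with $\operatorname{ess\,sup}|\theta|=1$ form a null set in our sense, so nothing is asserted about them. Any fixed amount of random label flipping, however small, moves such a function to one around which a whole ball of perturbations is allowed. In dimensions 1 and 2, we obtain asymptotic optimality with $m=o(n)$ only under the Hölder perturbations of Theorem 3. ■
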